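# NEWTON METHODS FOR LORENTZ EIGENVALUES: AN EXACT CONVERGENCE CRITERION, AND UNCONDITIONAL QUADRATIC CONVERGENCE ON A SINGLE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton methods for the eigenvalues of a real $n\times n$ matrix relative to a product of Lorentz cones. The two semismooth Newton methods of Chen and Pan are shown to converge locally quadratically at a zero of their equations if and only if the eigenvalue is algebraically simple for certain reduced matrices. For a single Lorentz cone we then remove all regularity assumptions: a modified iteration with $O(n^3)$ operations per step converges locally Q-quadratically for every matrix and near every eigenpair, including defective and nonisolated ones. For a single cone with an arbitrary matrix, and for any product of cones with a **Z**-transformation, a bracketing variant converges globally and R-quadratically. It reaches relative residual $\varepsilon$ in $O(n^3+n^2\log\log(1/\varepsilon))$ operations, with an absolute constant. Operations are counted in exact real arithmetic.

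*Key words and phrases.* Lorentz cone, cone spectrum, semismooth Newton method, degenerate eigenpair, global convergence.

## 1. INTRODUCTION

Let $K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|x_2\|\}$ be the Lorentz cone, and let $K=K^{n_1}\times\cdots\times K^{n_r}\subset\mathbb R^n$ with $n\ge 2$. Denote by $e$ the vector each of whose blocks is $(1,0,\dots,0)$. Given $A\in\mathbb R^{n\times n}$, the *Lorentz eigenvalue problem* asks for $w=(x,y,\lambda)$ with

$$x\in K,\qquad y=Ax-\lambda x\in K,\qquad \langle x,y\rangle=0,\qquad \langle e,x\rangle=1. \tag{1.1}$$

We call such a $w$ an *eigenpair* and write $S$ for the set of eigenpairs.

Seeger and Torki [19] described the solutions for one cone. Following the work of Adly and Seeger [3] on the orthant, Chen and Pan [4] applied the semismooth Newton method to a natural equation and a normal equation for (1.1). Their main theorem [4, Theorem 4.8] gives local quadratic convergence under conditions on certain blocks and Schur complements of $A-\lambda I$. Later work includes the lattice projection method of Adly and Rammal [2], the hybrid enumerative and semismooth method of Fernandes, Fukushima, Júdice and Sherali [7], and a Lanczos method for the extreme eigenvalue of a symmetric problem [21].

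The local theory of these Newton methods rests on nonsingular generalized Jacobians. For general equations, nonsingularity can be relaxed to an error bound with further conditions [6], or to semiregularity [20]. These assumptions can fail at a defective eigenvalue (Example 5.2). Deflation [9, 11, 12] treats arbitrary singularities of polynomial equations, but it uses auxiliary systems whose size grows with the depth of the singularity.

We improve the theorem of Chen and Pan in three ways.

- **For every product $K$**, we give a necessary and sufficient condition for the local quadratic convergence of their two methods (Theorem 4.2). We also show that the sufficient conditions of [4], as stated there, hold at no eigenpair (Remark 4.3).
- **For $K=K^n$ and every $A$**, we give an iteration that converges Q-quadratically from every point sufficiently near $S$ (Theorem 4.5). It needs no nonsingularity, strict complementarity, isolatedness or error bound. A step costs $O(n^3)$ operations, as in [4].
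- **For $K=K^n$ and every $A$, and for every product $K$ when $A$ is a Z-transformation**, we give a globally and R-quadratically convergent method (Theorem 4.7). Its bound of $O(n^3+n^2\log\log(1/\varepsilon))$ operations for relative residual $\varepsilon$ involves no condition number.

Several ingredients are classical. The reduction to scalar equations is a form of the analysis in [19]. Related secular equations are used for trust-region problems [13] and in the bisection–Newton method of Zhang and Yang [22] for uniquely solvable second-order cone complementarity problems. We use Schröder's form of Newton's method [18], whose behavior near root clusters is studied in [8], and the adaptive interval rule of Abbott [1] and Sagraloff and Mehlhorn [16]. Doubly logarithmic bounds for polynomial zeros go back to Renegar [15]. For fixed $r$, the symbolic algorithm of Grigoriev and Pasechnik [10] can also be applied to (1.1), at cost $n^{O(r)}$.

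The additional difficulty here is that the set of eigenvectors depends discontinuously on the scalar being approximated. We show how to recover eigenvectors without losing the quadratic rate and, in the global method, with a residual bound independent of conditioning.

Section 2 contains two preliminary lemmas. The methods are described in Section 3 and analyzed in Section 4. Section 5 gives examples, and Section 6 states what remains open.

Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$, and logarithms are to base 2. An *operation* is an exact real arithmetic operation, comparison or square root. The matrix $A$ is a **Z**-*transformation* if $\langle Ax,y\rangle\le0$ for all orthogonal $x,y\in K$.

## 2. PRELIMINARIES

Let $\Pi$ be the metric projection onto $K$. It is positively homogeneous and strongly semismooth [5]. Its points of differentiability form an open set on which it is smooth, and each $V\in\partial_B\Pi(z)$ is symmetric with $0\preceq V\preceq I$; see [4, Lemma 2.2]. Two vectors $x,y$ lie in $K$ and are orthogonal exactly when $x=\Pi(x-y)$.

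**Lemma 2.1.** *Let $x=\Pi(z)$, $y=x-z$ and $V\in\partial_B\Pi(z)$. Then $Vz=x$, $Vx=x$ and $Vy=0$. Also $V\in\partial_B\Pi(tz)$ for all $t>0$.*

*Proof.* Homogeneity gives the last assertion. It also gives $Vz=x$, by Euler's identity and a passage to the limit. Hence $(I-V)z=-y$ and $\langle z,V(I-V)z\rangle=-\langle x,y\rangle=0$. Since $V(I-V)\succeq0$, we get $V(I-V)z=0$. This says both $Vy=0$ and $(I-V)x=0$. $\square$

We use the following result of Schneider and Vidyasagar [17]. If $A$ is a **Z**-transformation, then $\exp(-tA)K\subset K$ for $t\ge0$, and the least real part $\lambda_A$ of an eigenvalue of $A$ is itself an eigenvalue with an eigenvector in $K$. Since $K$ is self-dual, the same holds for $A^T$.

For a nonconstant real polynomial $\pi$, Newton's method applied to $\pi/\pi'$ is Schröder's map

$$\mathcal N(\sigma)=\sigma-\frac{\pi(\sigma)\pi'(\sigma)}{\pi'(\sigma)^2-\pi(\sigma)\pi''(\sigma)}.$$

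We put $\mathcal N(\sigma)=\sigma$ when $\pi(\sigma)=0$.

**Lemma 2.2.** *Let $\deg\pi\le d$ and let $t$ be a real root of $\pi$. Let $\ell>0$ and $0<\eta\le1/(16d)$, and suppose that no complex root $z$ satisfies $\eta\ell<|z-t|<\ell/\eta$. If $\ell\le|\sigma-t|\le2\ell$, then $\mathcal N(\sigma)$ is defined and*

$$|\mathcal N(\sigma)-t|\le8d\eta\ell .$$

*In particular, $\mathcal N(\sigma)-t=O(|\sigma-t|^2)$ near any real root $t$.*

*Proof.* List the roots $z_j$ with multiplicity and put $\omega_j=(\sigma-t)/(\sigma-z_j)$. From $\pi'/\pi=\sum_j(\sigma-z_j)^{-1}$ we obtain

$$\mathcal N(\sigma)-t=(\sigma-t)\,\frac{\sum_j\omega_j(\omega_j-1)}{\sum_j\omega_j^2},$$

provided the denominator is nonzero.

If $|z_j-t|\le\eta\ell$, then $|\omega_j-1|\le16\eta/15\le1/15$. Otherwise $|\omega_j|\le16\eta/7\le1/(7d)$. In both cases $|\omega_j(\omega_j-1)|\le3\eta$. At least one root is of the first kind, so

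$$\operatorname{Re}\sum_j\omega_j^2\ge1-\frac{31}{225}-\frac1{49}>\frac34 .$$

This proves the estimate. For the last assertion take $\ell=|\sigma-t|$ and $\eta=\ell/\rho$, where $\rho>0$ is a lower bound for the distance from $t$ to the other roots. $\square$

## 3. NEWTON METHODS

### 3.1. The natural and normal equations

Apart from a factor 2 in the normalization, the equations of [4] are $\Phi=0$ and $\Psi=0$, where

$$\Phi(w)=\begin{pmatrix}x-\Pi(x-y)\\ Ax-\lambda x-y\\ \langle e,x\rangle-1\end{pmatrix},\qquad
\Psi(z,\lambda)=\begin{pmatrix}A\Pi(z)-(1+\lambda)\Pi(z)+z\\ \langle e,z\rangle-1\end{pmatrix}.$$

Put $L_V(\lambda)=I-V+(A-\lambda I)V$. The methods SNM1 and SNM2 of [4] take full Newton steps on $\Phi$ and $\Psi$ with the matrices

$$W(w,V)=\begin{bmatrix}I-V&V&0\\ A-\lambda I&-I&-x\\ e^T&0&0\end{bmatrix},\qquad
M(z,\lambda,V)=\begin{bmatrix}L_V(\lambda)&-\Pi(z)\\ e^T&0\end{bmatrix}.$$

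Here $V$ is any element of $\partial_B\Pi(x-y)$ or $\partial_B\Pi(z)$, respectively. The zero set of $\Phi$ is $S$. The zeros of $\Psi$ are the points $(z^*/\langle e,z^*\rangle,\lambda^*)$, where $w^*\in S$, $z^*=x^*-y^*$ and $\langle e,z^*\rangle>0$.

### 3.2. A scalar reformulation for one cone

Let $K=K^n$ and write

$$A=\begin{bmatrix}a&b^T\\ c&G\end{bmatrix},\qquad G\in\mathbb R^{(n-1)\times(n-1)}.$$

For $v=(u,\sigma)\in\mathbb R^{n-1}\times\mathbb R$ define

$$\psi(v)=\min\{1-\|u\|^2,\ a+b^Tu-\sigma\},\qquad
\Sigma=\{v:\ (G-\sigma I)u+c=0,\ \psi(v)=0\}.$$

With $\mu=(a+b^Tu-\sigma)/2$, put

$$\mathbf w(v)=\big((1,u),\ \mu(1,-u),\ \sigma+\mu\big),\qquad \mathbf v(x,y,\lambda)=(x_2,\ \lambda-y_1).$$

The map $\mathbf w$ is polynomial, $\mathbf v$ is linear, and $\mathbf v\circ\mathbf w$ is the identity.

**Lemma 3.1.** *The map $\mathbf w$ is a bijection from $\Sigma$ to $S$. If $\psi(v)=0$, then $\mathbf w(v)=(x,y,\lambda)$ satisfies*

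$$x,y\in K,\qquad \langle x,y\rangle=0,\qquad Ax-\lambda x-y=\big(0,\ (G-\sigma I)u+c\big).$$

*Proof.* The second assertion follows by substitution, and it gives $\mathbf w(\Sigma)\subset S$. Conversely, let $(x,y,\lambda)\in S$ with $x=(1,u)$. Then

$$y_1=-u^Ty_2\le\|u\|\,\|y_2\|\le y_1 .$$

Hence $y=\mu(1,-u)$ for some $\mu$ with $\min\{1-\|u\|^2,\mu\}=0$. With $\sigma=\lambda-\mu$, the equation $Ax-\lambda x=y$ becomes $2\mu=a+b^Tu-\sigma$ and $(G-\sigma I)u+c=0$. $\square$

Let $q$ be the monic polynomial of least degree with $q(G)c=0$. Put

$$q_\sigma(X)=\frac{q(X)-q(\sigma)}{X-\sigma},\qquad f(\sigma)=q_\sigma(G)c .$$

Then

$$(G-\sigma I)f(\sigma)+q(\sigma)c=0. \tag{3.1}$$

If $c=0$, then $q=1$. If $c\ne0$, then $f(\sigma)\neq0$ for every $\sigma$, by the minimality of $q$. Thus $q$ and $f$ never vanish together. Where $q(\sigma)\ne0$ we write $u(\sigma)=f(\sigma)/q(\sigma)$. Define

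$$s=q^2-\|f\|^2,\qquad p=(a-\sigma)q+b^Tf,$$

$$\pi=\det(G-\sigma I)\,s\,p,\qquad \Omega=\{\sigma\in\mathbb R:\ s(\sigma)>0,\ p(\sigma)q(\sigma)>0\}. \tag{3.2}$$

We have $\deg s=2\deg q$ and $\deg p=\deg q+1$. So $\pi$ is nonconstant, of degree at most $4n-3$.

All these polynomials can be computed in $O(n^3)$ operations. Elimination on $c,Gc,G^2c,\dots$ gives $q$, Horner's rule gives $f$, and a Hessenberg reduction gives the determinant.

**Lemma 3.2.** (a) *If $(u,t)\in\Sigma$, then $\pi(t)=0$.*

(b) *If $t$ is a boundary point of $\Omega$, then $q(t)\ne0$ and $(u(t),t)\in\Sigma$.*

*Proof.* Where $q\ne0$ we have $\psi(u(\sigma),\sigma)=\min\{s/q^2,\ p/q\}$.

(a) Suppose $\det(G-tI)\ne0$. Then $q(t)\ne0$, because $q$ divides the characteristic polynomial of $G$. By (3.1), $u=u(t)$, and so $s(t)p(t)=0$.

(b) We have $s(t)\ge0$. Since $q$ and $f$ do not vanish together, $q(t)\ne0$. Near $t$ the function $\psi(u(\sigma),\sigma)$ is continuous and is positive exactly on $\Omega$. It therefore vanishes at $t$. $\square$

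Thus $\sigma$ takes only finitely many values on $\Sigma$, even when $\lambda$ fills an interval. The next method takes a Newton step in $\sigma$ and uses the length of that step as its tolerance.

**Algorithm 3.3** (local method for $K=K^n$). Given $(u,\sigma)$, compute $(u^+,\sigma^+)$ as follows.

1. With $\pi$ from (3.2), put $\sigma^+=\mathcal N(\sigma)$ and $\tau=|\sigma^+-\sigma|$.
2. Apply Gaussian elimination with complete pivoting to $G-\sigma^+I$, until no remaining entry exceeds $\tau$ in modulus. The pivot rows of the system $(G-\sigma^+I)u'+c=0$ define an affine subspace of $\mathbb R^{n-1}$. Let $o$ be its point of least norm, and let $P$ be the orthogonal projector onto its direction space.
3. Put $R=1-\|o\|^2$, $g=Pb$ and $h=a+b^To-\sigma^+$. Replace each of $R,g,h$ by zero if its norm is at most $\tau$. If now $R>0$, $g\ne0$ and $\big||h|-\|g\|\sqrt R\big|\le\tau$, replace $h$ by $\operatorname{sign}(h)\|g\|\sqrt R$.
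4. Let $u^+$ be a point nearest to $u$ in
$$\Gamma=\big\{o+\zeta:\ \zeta\in\operatorname{ran}P,\ \min\{R-\|\zeta\|^2,\ h+g^T\zeta\}=0\big\}. \tag{3.3}$$

When nonempty, $\Gamma$ is a point, a ball, a sphere, or a spherical cap together with its base. A nearest point is therefore available in closed form, and the whole step costs $O(n^3)$ operations.

### 3.3. A bracketing method

The global method applies in two cases. We assume $A\ne0$, since otherwise $(e/r,0,0)\in S$.

- **Case I.** $K=K^n$ and $A$ is arbitrary. Take $\pi$ and $\Omega$ from (3.2).
- **Case II.** $K$ is any product and $A$ is a **Z**-transformation. Take $\pi(\sigma)=\det(A-\sigma I)$ and $\Omega=(-\infty,\lambda_A)$.

In both cases every boundary point of $\Omega$ is a root of $\pi$. After $O(n^3)$ operations of preparation, membership in $\Omega$ can be tested in $O(n)$ operations. This is clear in Case I. In Case II, $\sigma\in\Omega$ means that $\pi$ has no real root in $(-\infty,\sigma]$. Sturm's theorem decides this, and the Sturm chain can be evaluated in $O(n)$ operations from its last member and the quotients of Euclid's algorithm.

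An interval $[\alpha,\beta]$ is a *bracket* if $\alpha\in\Omega$ and $\beta\notin\Omega$. The interval $[-3\|A\|_F,\,3\|A\|_F]$ is a bracket. In Case II this follows from $|\lambda_A|\le\|A\|_F$. In Case I, at both endpoints we have $\|u(\sigma)\|\le1/2$ and $|a+b^Tu(\sigma)|\le\frac32\|A\|_F$.

**Algorithm 3.4** (global method). Start with this bracket and $N=4$. Given a bracket $[\alpha,\beta]$ of length $\ell$, proceed as follows.

1. Compute $\xi=\mathcal N(\alpha-\ell)$. Let $[\alpha',\beta']$ be the subinterval of $[\alpha,\beta]$ of length $\ell/N$ whose midpoint is nearest to $\xi$.
2. If $\xi$ is defined and $[\alpha',\beta']$ is a bracket, accept it and replace $N$ by $N^2$. We call this a *success*.
3. Otherwise keep the half of $[\alpha,\beta]$ that is a bracket, and replace $N$ by $\max\{4,\sqrt N\}$. We call this a *failure*.

A step costs $O(n)$ operations. The approximate eigenpair belonging to a bracket is defined as follows.

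In Case I, move from $(u(\alpha),\alpha)$ in the direction

$$(u(\beta)-u(\alpha),\ \beta-\alpha)\quad\text{if }q(\beta)\ne0,\qquad\qquad (f(\beta),\,0)\quad\text{if }q(\beta)=0. \tag{3.4}$$

Stop at the first point $v$ with $\psi(v)=0$, and take $w=\mathbf w(v)$. This requires solving one linear and one quadratic scalar equation.

In Case II, take one step of inverse iteration:

$$w=(x(\alpha),0,\alpha),\qquad x(\alpha)=\frac{(A-\alpha I)^{-1}e}{\langle e,(A-\alpha I)^{-1}e\rangle}. \tag{3.5}$$

## 4. CONVERGENCE RESULTS

### 4.1. The exact criterion for SNM1 and SNM2

Let $K$ be any product. Fix $w^*\in S$ and put $z^*=x^*-y^*$. For $V\in\partial_B\Pi(z^*)$, let the columns of $Q$ be an orthonormal basis of $\operatorname{ran}V$, and define the *reduced matrix*

$$A_V=Q^TAQ+(Q^TVQ)^{-1}-I .$$

We call $w^*$ *simple* if $\lambda^*$ is an algebraically simple eigenvalue of $A_V$ for every $V\in\partial_B\Pi(z^*)$. Under strict complementarity there is only one such $V$. The next proposition extends the familiar bordered-matrix test for ordinary eigenvalues.

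**Proposition 4.1.** *For $V\in\partial_B\Pi(z^*)$ and $t>0$, the following are equivalent:*

(a) *$\lambda^*$ is an algebraically simple eigenvalue of $A_V$;*

(b) *$W((tx^*,ty^*,\lambda^*),V)$ is nonsingular.*

*If $\langle e,z^*\rangle\neq0$, they are also equivalent to the nonsingularity of $M(tz^*,\lambda^*,V)$.*

*Proof.* The factor $t$ only scales the last columns, so take $t=1$. Put $\chi(\lambda)=\det L_V(\lambda)$ and $L=L_V(\lambda^*)$. The matrix $L_V(\lambda)$ is block triangular with respect to $\ker V\oplus\operatorname{ran}V$, which gives

$$\chi(\lambda)=\det(Q^TVQ)\det(A_V-\lambda I).$$

By Lemma 2.1, $Lz^*=-y^*+y^*=0$, and $z^*\ne0$. Hence (a) says that $\chi'(\lambda^*)\neq0$. Moreover $\operatorname{adj}L=z^*m^T$ for some vector $m$, possibly zero. Jacobi's formula gives $\chi'(\lambda^*)=-m^TVz^*=-m^Tx^*$. Consequently, for every vector $k$,

$$\det\begin{bmatrix}L&-x^*\\ k^T&0\end{bmatrix}=k^T(\operatorname{adj}L)x^*=-\langle k,z^*\rangle\,\chi'(\lambda^*). \tag{4.1}$$

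The choice $k=e$ proves the assertion about $M$.

The equation $(I-V)\Delta x+V\Delta y=0$ holds exactly when $\Delta x=V\zeta$ and $\Delta y=V\zeta-\zeta$ with $\zeta=\Delta x-\Delta y$. This substitution identifies the kernel of $W(w^*,V)$ with that of the matrix in (4.1) for $k=Ve$. Since $\langle Ve,z^*\rangle=\langle e,x^*\rangle=1$, (a) and (b) are equivalent. $\square$

A method is *locally quadratically convergent* at a zero if, for every sufficiently close starting point and every choice of the matrices $V$, it is well defined and converges Q-quadratically to that zero.

**Theorem 4.2.** *Let $K$ be any product of Lorentz cones and let $w^*\in S$.*

(a) *SNM1 is locally quadratically convergent at $w^*$ if and only if $w^*$ is simple. When $\langle e,z^*\rangle>0$, the same holds for SNM2 at the corresponding zero of $\Psi$.*

(b) *Suppose that $w^*$ is not simple, and let $\gamma<\sqrt2-1$. Then every neighborhood of $w^*$ contains a nonempty open set of points $w$ at which $\Phi$ is smooth and every solution $w^+$ of $\Phi'(w)(w^+-w)=-\Phi(w)$ satisfies*

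$$\|w^+-w^*\|>\gamma\|w-w^*\|.$$

*Proof.* (a) Let $w^*$ be simple. By Proposition 4.1 and the compactness and upper semicontinuity of $\partial_B\Pi$, the Newton matrices have uniformly bounded inverses near the zero. Strong semismoothness makes the linearization error quadratic, and Q-quadratic convergence follows as in Qi [14].

If $w^*$ is not simple, Lemma 2.1 and Proposition 4.1 give a singular Newton matrix at $(tx^*,ty^*,\lambda^*)$, respectively $(tz^*,\lambda^*)$, for every $t>0$. The methods then break down at nonsolutions arbitrarily near the zero.

(b) Choose $V$ with $W(w^*,V)$ singular, and a nonzero left null vector $(m_1,m_2,m_3)$. If $m_2=0$, then $Vm_1=0$ and $m_1=-m_3e$. This gives $m_3=m_3\langle Ve,z^*\rangle=0$, a contradiction. So we may assume $\|m_2\|=1$.

Put $\theta=2^{1/4}$ and $\bar w=w^*+t(m_2,m_2,\theta)$ with $t>0$ small. Then $\bar x-\bar y=z^*$. Let $w^+$ solve the Newton equation at $\bar w$ with matrix $W(\bar w,V)$, and put $\Delta=w^+-w^*$. Substitution gives

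$$W(\bar w,V)\Delta=W(\bar w,V)(\bar w-w^*)-\Phi(\bar w)=(0,\,-t^2\theta m_2,\,0).$$

Multiplying by the left null vector yields $\theta\,m_2^T\Delta_x+\Delta_\lambda=t\theta$. By the Cauchy–Schwarz inequality,

$$\frac{\|\Delta\|}{\|\bar w-w^*\|}\ge\frac{\theta}{\sqrt{(1+\theta^2)(2+\theta^2)}}=\sqrt2-1 .$$

By compactness, for $(w,V')$ sufficiently near $(\bar w,V)$ no solution of the Newton equation has ratio at most $\gamma$. The points $w$ near $\bar w$ at which $\Pi'(x-y)$ exists and is near $V$ form an open set. This set is nonempty by the definition of $\partial_B\Pi(z^*)$. $\square$

**Remark 4.3.** In the notation of [4], $B=A-\lambda^*I$, and the columns of $Q_\gamma$ are an orthonormal basis of $\ker(I-V)$. For SNM1, [4, Theorem 4.8] assumes that $Q_\gamma^TBQ_\gamma$ is nonsingular. By Lemma 2.1, however, $Q_\gamma^Tx^*\ne0$ and

$$Q_\gamma^TBQ_\gamma(Q_\gamma^Tx^*)=Q_\gamma^Ty^*=0.$$

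For SNM2, condition (b) of [4, Proposition 4.5] requires the inverse of a matrix similar to $L_V(\lambda^*)$, and $L_V(\lambda^*)z^*=0$. Neither set of hypotheses can therefore be met. Theorem 4.2 replaces them by the weakest possible condition. Part (b) shows that the failure of a uniform quadratic estimate at other eigenpairs cannot be repaired by a better choice of $V$ or by discarding a null set.

### 4.2. Quadratic convergence at every eigenpair of one cone

Let $K=K^n$ and $\Sigma_t=\{u:(u,t)\in\Sigma\}$. By Lemma 3.2, only finitely many of these compact sets are nonempty. We write $d_H$ for the Hausdorff distance.

**Proposition 4.4.** *For every $A$ there are $\delta,C>0$ with the following property. If $\Sigma_t\ne\emptyset$ and $|\sigma-t|\le\delta$, then Algorithm 3.3 is well defined at $(u,\sigma)$ for every $u$, and*

$$|\sigma^+-t|+d_H(\Gamma,\Sigma_t)\le C|\sigma-t|^2 .$$

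*Proof.* It suffices to treat one $t$. Put $\epsilon=|\sigma^+-t|$. By Lemmas 2.2 and 3.2, $\epsilon=O(|\sigma-t|^2)$. Thus $\tau\to0$ and $\epsilon=O(\tau^2)$ as $\sigma\to t$. For small $\delta$ we obtain the following rule, which also holds when $\sigma=t$ and $\tau=\epsilon=0$:

$(*)$ A quantity within $O(\epsilon)$ of a fixed value has norm at most $\tau$ if and only if that value is zero.

We first examine Step 2. Let $k=\operatorname{rank}(G-tI)$. There are finitely many pivot sequences, so the constants below can be taken independent of the sequence chosen.

Suppose that $j$ pivots have been chosen, and that the same positions give nonzero pivots for $G-tI$. The current Schur complement is then within $O(\epsilon)$ of the corresponding Schur complement of $G-tI$. If $j<k$, the latter is nonzero. The largest remaining entry is then bounded away from zero, so it is accepted, and its counterpart for $G-tI$ is nonzero. If $j=k$, the exact Schur complement is zero or empty, and elimination stops by $(*)$.

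The selected rows of $G-tI$ therefore form a basis of its row space. Since $\Sigma_t\ne\emptyset$, the corresponding equations define the whole solution set of $(G-tI)u+c=0$. Let $o_t,P_t,R_t,g_t,h_t$ be the quantities of Steps 2 and 3 for this affine space, with $t$ in place of $\sigma^+$ and no rounding. With these data, (3.3) is exactly $\Sigma_t$.

The least-norm solution and the projector depend smoothly on a system of full row rank. So $o,P,R,g,h$ are within $O(\epsilon)$ of their exact counterparts. By $(*)$, Step 3 sets $R$, $g$ or $h$ to zero precisely when the exact counterpart is zero. When $R_t>0$ and $g_t\neq0$, it enforces $|h|=\|g\|\sqrt R$ precisely when $|h_t|=\|g_t\|\sqrt{R_t}$. All these changes are $O(\epsilon)$, and $R$ and $h$ end with the same signs as $R_t$ and $h_t$.

There is an orthogonal matrix $I+O(\epsilon)$ that takes $\operatorname{ran}P_t$ to $\operatorname{ran}P$ and, when $g_t\ne0$, takes $g_t/\|g_t\|$ to $g/\|g\|$. We use it to identify the two subspaces. Since $\Sigma_t\ne\emptyset$, we have $R_t\ge0$, and three cases remain.

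If $R_t=0$, then $h_t\geq 0$, $\Sigma_t=\{o_t\}$ and $\Gamma=\{o\}$.

If $R_t>0$ and $g_t=0$, the two sets are both balls (when $h_t=0$) or both spheres (when $h_t>0$). Their radii differ by $O(\epsilon)$.

If $R_t>0$ and $g_t\ne0$, put $\kappa=-h/(\|g\|\sqrt R)$ and define $\kappa_t\le1$ likewise. After translation and division by $\sqrt R$, the set $\Gamma$ becomes

$$\big\{\zeta\in\operatorname{ran}P:\ \min\{1-\|\zeta\|^2,\ \langle g/\|g\|,\zeta\rangle-\kappa\}=0\big\},$$

and similarly for $\Sigma_t$. If $\kappa_t\le-1$, then $\kappa\le-1$ and both sets are the unit sphere. If $\kappa_t=1$, then $\kappa=1$ and both are the same point. If $|\kappa_t|<1$, both are caps with their bases. Their heights and base radii differ by $O(\epsilon)$, since $\sqrt{1-\kappa^2}$ is smooth near $\kappa_t$.

In every case $\Gamma\ne\emptyset$ and $d_H(\Gamma,\Sigma_t)=O(\epsilon)$. $\square$

**Theorem 4.5.** *Let $K=K^n$ and let $A$ be any real matrix. There are $\delta,C>0$, depending only on $A$, such that the following holds whenever $\operatorname{dist}(w^0,S)\le\delta$. Algorithm 3.3, started at $v^0=\mathbf v(w^0)$, generates a well-defined sequence $v^k$ with $O(n^3)$ operations per step. The points $w^k=\mathbf w(v^k)$, $k\ge1$, converge to some $w^\infty\in S$, and*

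$$\|w^{k+1}-w^\infty\|\le C\|w^k-w^\infty\|^2\quad(k\ge0),\qquad
\|w^\infty-w^0\|\le C\operatorname{dist}(w^0,S).$$

*In particular, from points sufficiently near an isolated eigenpair the method converges to that eigenpair.*

*Proof.* Put $d_k=\operatorname{dist}(v^k,\Sigma)$. Lemma 3.1 gives $d_0\le\sqrt2\operatorname{dist}(w^0,S)$.

Suppose that $d_k$ is small, and let $(\bar u,t)$ be a point of $\Sigma$ nearest to $v^k$. Then $|\sigma^k-t|\le d_k$. By Proposition 4.4, the sets $\Gamma\times\{\sigma^{k+1}\}$ and $\Sigma_t\times\{t\}$ are at Hausdorff distance at most $C_1d_k^2$. Since $v^{k+1}$ is a point of the first set nearest to $v^k$,

$$d_{k+1}\le C_1d_k^2,\qquad \|v^{k+1}-v^k\|\le d_k+C_1d_k^2 .$$

For small $\delta$, induction gives $d_{k+1}\le d_k/2$ and $\|v^{k+1}-v^k\|\le\frac32d_k$ for all $k$. Hence $v^k$ converges to some $v^\infty\in\Sigma$, with

$$d_k\le\|v^k-v^\infty\|\le3d_k .$$

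It follows that $\|v^{k+1}-v^\infty\|\le3C_1\|v^k-v^\infty\|^2$.

Put $w^\infty=\mathbf w(v^\infty)$. The map $\mathbf w$ is Lipschitz on bounded sets, and $\|v^k-v^\infty\|\le\sqrt2\|w^k-w^\infty\|$ for all $k\geq0$. This gives the first estimate.

For the second, let $\bar w\in S$ be nearest to $w^0$. Then

$$\|v^\infty-\mathbf v(\bar w)\|\le3d_0+\sqrt2\|w^0-\bar w\|\le4\sqrt2\operatorname{dist}(w^0,S).$$

Applying $\mathbf w$ and the triangle inequality completes the proof. $\square$

### 4.3. Global convergence with a uniform bound

Let $\ell_k$ and $N_k$ be the values of $\ell$ and $N$ after $k$ steps of Algorithm 3.4.

**Proposition 4.6.** *Let $\deg\pi\le d$, and suppose that every boundary point of $\Omega$ is a root of $\pi$. Then the brackets shrink to a boundary point $t$ of $\Omega$, and the following hold.*

(a) *There is $C>0$ such that $\ell_{k+1}=C\ell_k^2$ for all large $k$.*

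(b) *For $B\ge1$, we have $\ell_k\le2^{-B}\ell_0$ after $O(d\log(2d)+d\log(B+2))$ steps. The implied constant is absolute.*

*Proof.* The brackets are nested and $\ell_{k+1}\le\ell_k/2$. Their common point $t$ is a limit of points of $\Omega$ and of its complement. So it is a boundary point, and hence a root.

We claim that step $k$ succeeds unless some complex root $z$ satisfies

$$\frac{\ell_k}{20dN_k}<|z-t|<20dN_k\ell_k . \tag{4.2}$$

Suppose there is no such root. Drop the index $k$ and put $\eta=1/(20dN)$. The distance from $\alpha-\ell$ to $t$ lies in $[\ell,2\ell]$, so Lemma 2.2 gives $|\xi-t|\le8d\eta\ell$. Every root in $[\alpha,\beta]$ is within $\eta\ell$ of $t$, and therefore within $9d\eta\ell<\ell/(2N)$ of $\xi$.

By construction, either $\alpha'=\alpha$ or $\alpha'\le\xi-\ell/(2N)$. In the latter case $[\alpha,\alpha']$ contains no root, and thus no boundary point of $\Omega$. So $\alpha'\in\Omega$. Likewise $\beta'\notin\Omega$, which proves the claim.

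(a) The product $N_k\ell_k$ is unchanged by a success and is at least halved by a failure. Once it is small enough, no root satisfies (4.2). Hence there are finitely many failures. After the last one, $\ell_{k+1}=\ell_k^2/(N_k\ell_k)$ with a constant denominator.

(b) Put $b_k=\log(\ell_0/\ell_k)$, $\nu_k=\log N_k$ and $D=\log(20d)$. We count the steps with $b_k<B$. Since $N_k\ell_k\le4\ell_0$, these steps have $\nu_k<B+2$. As $\nu_k\in\{2,4,8,\dots\}$, at most $\log(B+2)$ values of $\nu_k$ occur.

Charge each failure to a root $z$ satisfying (4.2). Then

$$\Big|\,b_k-\log\frac{\ell_0}{|z-t|}\Big|<\nu_k+D .$$

Fix $z$. Since $b_k$ increases by at least 1 at every step, at most $4D+1$ failures with $\nu_k\le D$ are charged to $z$.

Now fix a value $\nu>D$. The failures with $\nu_k=\nu$ that are charged to $z$ have $b_k$ in an interval of length $4\nu$. Between two of them there is a success with exponent $\nu/2$, and this increases $b_k$ by $\nu/2$. So there are at most nine of them.

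The total number $F$ of failures therefore satisfies

$$F\le d\,\big(4D+1+9\log(B+2)\big).$$

Finally, $\log\nu_k$ rises by 1 at a success and falls by at most 1 at a failure. Hence there are at most $F+\log(B+2)$ successes. $\square$

**Theorem 4.7.** *Let $A\neq0$. Suppose that either $K=K^n$, or $K$ is any product of Lorentz cones and $A$ is a **Z**-transformation. Let $w^k=(x^k,y^k,\lambda^k)$ be the point belonging to the $k$-th bracket of Algorithm 3.4.*

(a) *For every $k$, we have $x^k,y^k\in K$, $\langle x^k,y^k\rangle=0$, $\langle e,x^k\rangle=1$ and*

$$\|\Phi(w^k)\|=\|Ax^k-\lambda^kx^k-y^k\|\le2\sqrt r\,\ell_k .$$

(b) *The sequence $w^k$ converges R-quadratically to an eigenpair $w^*$. More precisely, $\|w^k-w^*\|=O(\ell_k)$ and $\ell_{k+1}=O(\ell_k^2)$, with constants depending on $A$.*

(c) *For $0<\varepsilon\le1/4$, we have $\|\Phi(w^k)\|\le\varepsilon\|A\|_F$ after $O(n\log n+n\log\log(1/\varepsilon))$ steps. Such a point is computed in*

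$$O\big(n^3+n^2\log\log(1/\varepsilon)\big)$$

*operations. The constants in this part are absolute.*

*Proof.* Consider Case I first. We have $\psi(u(\alpha),\alpha)>0$. If $q(\beta)\ne0$, then $\psi(u(\beta),\beta)\le0$. So the first zero $v=(u,\sigma)$ along (3.4) occurs at a parameter $\theta\in(0,1]$. By (3.1),

$$(G-\sigma I)u+c=\theta(1-\theta)\,\ell\,\big(u(\beta)-u(\alpha)\big)=(1-\theta)\,\ell\,\big(u-u(\alpha)\big).$$

If $q(\beta)=0$, then $f(\beta)\ne0$ and $(G-\beta I)f(\beta)=0$. The $u$-component of the ray leaves the unit ball, so the first zero again exists, and

$$(G-\alpha I)u+c=\ell\,\big(u-u(\alpha)\big).$$

Both $u$ and $u(\alpha)$ lie in the unit ball. In either case the residual is therefore at most $2\ell$, however close $\beta$ is to a pole of $u(\cdot)$. Lemma 3.1 gives (a).

By Lemma 3.2(b), the limit $t$ of the brackets satisfies $q(t)\ne0$ and $(u(t),t)\in\Sigma$. The function $u(\cdot)$ is smooth near $t$. For large $k$, the point $v$ lies on the segment joining $(u(\alpha),\alpha)$ to $(u(\beta),\beta)$, so it is within $O(\ell_k)$ of $(u(t),t)$. Proposition 4.6(a) now gives (b).

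In Case II we have $\alpha<\lambda_A\le\beta$, and

$$\zeta:=(A-\alpha I)^{-1}e=\int_0^\infty\exp\big(-t(A-\alpha I)\big)e\,dt\in K\setminus\{0\}.$$

Every $k\in K$ satisfies $\|k\|\le\sqrt2\langle e,k\rangle$. Choose a unit vector $m\in K$ with $A^Tm=\lambda_Am$. Then

$$\langle e,\zeta\rangle\ge\frac{\|\zeta\|}{\sqrt2}\ge\frac{\langle m,\zeta\rangle}{\sqrt2}
=\frac{\langle m,e\rangle}{\sqrt2\,(\lambda_A-\alpha)}\ge\frac1{2\ell}.$$

Hence $\|(A-\alpha I)x(\alpha)\|=\|e\|/\langle e,\zeta\rangle\le2\sqrt r\,\ell$, which proves (a).

The function $x(\cdot)$ in (3.5) is rational, and its norm is at most $\sqrt2$ on $(-\infty,\lambda_A)$. It therefore extends smoothly across $\lambda_A$. Thus $w^k$ is within $O(\ell_k)$ of $(x(\lambda_A),0,\lambda_A)$, which belongs to $S$ by (a). With Proposition 4.6(a) this proves (b).

For (c), in either case, apply Proposition 4.6(b) with $d=4n$, $\ell_0=6\|A\|_F$ and $B=\log(12\sqrt n/\varepsilon)$. Each step costs $O(n)$ operations. The preparation and the formation of the final point cost $O(n^3)$. $\square$

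**Remark 4.8.** Suppose that $A$ is block diagonal with respect to the factors of $K$. An eigenpair of one diagonal block, padded with zeros, is an eigenpair of $A$, and padding preserves the residual. Theorem 4.7 therefore also gives a global method for finding an eigenpair of any such matrix. This includes every family tested in [4, Section 5].

## 5. EXAMPLES

**Example 5.1** (a simple eigenpair missed by SNM2). Let $K=K^2$ and

$$A=\theta\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\theta\ge1.$$

The only eigenpair is $x^*=(1,1)$, $y^*=\theta(1,-1)$, $\lambda^*=0$. Here $V$ is the projector onto the span of $(1,1)$, and $A_V$ is the $1\times1$ zero matrix. So the eigenpair is simple, and SNM1 is locally quadratically convergent. But $\langle e,z^*\rangle=1-\theta\le0$, and $\Psi$ has no zero. The two methods need the same regularity, yet the normalization in $\Psi$ can remove solutions.

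**Example 5.2** (failure of the error bound). Let $K=K^n$, and let $A$ be the nilpotent Jordan block with ones above the diagonal. The eigenpair $w^*=(e,0,0)$ is isolated, because nearby eigenpairs have $x\in\operatorname{int}K$ and hence $y=0$. It is not simple, since $A_V=A$. For small $t$, the point

$$w(t)=\big((1,t,\dots,t^{n-1}),\,0,\,t\big)$$

satisfies $\|\Phi(w(t))\|=|t|^n$ and $\operatorname{dist}(w(t),S)\ge|t|$. No Hölder error bound with exponent above $1/n$ holds. Here $\pi(\sigma)=(-\sigma)^n$, and Algorithm 3.3 reaches $w^*$ in one step from every nearby point.

**Example 5.3** (a continuum of eigenvalues). The possibility of such a continuum is known from [19]. Let $K=K^n$ with $n\ge3$, and take $a=2$, $\|b\|=1$, $c=0$ and $G=0$. Then

$$\Sigma=\{(u,0):\|u\|=1\}\cup\{(0,2)\},$$

and the cone spectrum is $[\frac12,\frac32]\cup\{2\}$. The eigenpairs coming from the sphere are not isolated, so by Theorem 4.2 none of them is simple. Theorem 4.5 applies near all of them, with one pair of constants $\delta,C$.

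## 6. CONCLUSIONS

For any product of Lorentz cones, the methods of Chen and Pan are locally quadratically convergent exactly at those zeros of their equations that come from simple eigenpairs. For one cone, a modified method converges locally quadratically near every eigenpair of every matrix, at the same order of cost per step. For one cone, and for **Z**-transformations on products, an eigenpair can be approximated without a starting guess. The cost of reaching a given relative residual is then doubly logarithmic in the accuracy and independent of conditioning.

Two questions are left open. For a general matrix that couples several cones, we have proved only the criterion of Theorem 4.2, since the scalar reduction of Section 3.2 is unavailable. Also, the analysis assumes exact arithmetic, and we make no claim about floating-point stability. A stable implementation would probably have to avoid forming polynomial coefficients.
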